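# SEQUENTIAL ESTIMATION OF THE EXTREMES OF ANALYTIC EDGES IN BINARY IMAGE MODELS

Claude

*Autonomous unpublished manuscript*

A binary image with an analytic periodic edge is observed in noise at sequentially chosen points. We find the exact exponential rates at which the extreme heights of the edge can be estimated with vanishing error probability. At every noise level, the maximum takes asymptotically one eighth of the observations needed to recover the whole edge with the same accuracy. The maximum and the minimum together take one seventh.

*Key words:* binary image models, analytic functions, sequential designs, nonlinear functionals, global optimization.

*Mathematics Subject Classification:* Primary 62G05; secondary 62L05, 41A46.

## 1. Introduction

**The model.** We work in the setting of Golubev and Levit [7]. An edge function $f$ defines the image $I_f(x)=\mathbf 1\{x_2\le f(x_1)\}$ on the unit square, and the data are
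$$Y_i=I_f(X_i)\oplus\xi_i,\qquad i=1,\dots,n.$$
The $\xi_i$ are independent binary variables with $\mathbf P\{\xi_i=0\}=p\in(\frac12,1]$. Each design point $X_i=(X_{i1},X_{i2})$ may depend on the earlier data and on auxiliary randomization.

For a 1-periodic function $f$, let $f_m$ be its Fourier coefficients, $\|f\|$ its sup-norm, and $[f]=\sup_m|f_m|e^{2\gamma|m|}$. The edge belongs to
$$\mathcal F=\{f:\ [f]\le L,\ 0\le f\le1\}.$$
The parameters $\gamma,L,p$ are known. The capacity of the noise channel is
$$C(p)=\log2+p\log p+(1-p)\log(1-p).$$

It is proved in [7] that the minimax sup-norm risk is at least $\exp\{-(1+o(1))\sqrt{2\gamma C(p)n}\}$. An upper bound of the same form is also given there, and the constants agree when $p=1$. For edges of finite smoothness see Korostelev [8] and Castro and Nowak [2].

**The problem.** Suppose that only the height of the object is wanted, or the peak-to-valley height of its edge:
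$$T(f)=\max f\qquad\text{or}\qquad T(f)=\operatorname{osc}f=\max f-\min f.$$
How many observations does this save?

Earlier results point in opposite directions. When exact function values are observed on a convex symmetric class, the optimal deterministic errors for the maximum and for uniform recovery agree within a factor of 2 (Wasilkowski [12], Novak [10]; for randomized methods see Krieg [9]). On the other hand, the largest of finitely many unrelated numbers can be found with far fewer threshold questions than are needed to find them all (Gao et al. [5]).

Like Burnashev and Zigangirov [1], we measure performance by the error probability
$$P_n(T,\varepsilon)=\inf\,\sup_{f\in\mathcal F}\mathbf P_f\{|\hat T-T(f)|>\varepsilon\},$$
the infimum being over all sequential designs and estimators. Put
$$R_T=\sqrt{2\kappa\gamma C(p)},\qquad \kappa=\begin{cases}8,&T=\max,\\ 7,&T=\operatorname{osc}.\end{cases}$$
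We show that $P_n(T,e^{-R\sqrt n})$ tends to zero for $R<R_T$ and stays away from zero for $R>R_T$. For the whole edge the corresponding constant is $\kappa=1$ (Remark 1). Thus the critical number of observations for accuracy $\varepsilon$ is
$$\frac1\kappa\cdot\frac{\log^2(1/\varepsilon)}{2\gamma C(p)}.$$

Throughout, $R>0$ is fixed, $n$ is large, and
$$\ell=R\sqrt n,\qquad\varepsilon=e^{-\ell},\qquad H=\frac{\ell^2}{2\kappa\gamma}=\frac{R^2}{R_T^2}\,nC(p).\tag{1}$$
Constants in $O(\cdot)$, $\lesssim$ and $\asymp$ may depend on $\gamma,L,p,R$. Distances between abscissae are taken modulo 1. The space of real trigonometric polynomials of degree at most $W$ is denoted by $\mathcal T_W$. We often use Bernstein's inequality $\|v'\|\le2\pi W\|v\|$, $v\in\mathcal T_W$.

## 2. An Upper Bound

**The noise-free case.** The constant 8 can be guessed as follows. Suppose that $f$ has $k$ evenly spread peaks of equal height. Then $\max f-f$ has $k$ double zeros, and analyticity forces its amplitude down to about $e^{-2\gamma k}$. To check that no peak exceeds the others by $\varepsilon$, one expects to have to locate each of them to within $(\varepsilon e^{2\gamma k})^{1/2}$. This takes $k\ell/2-\gamma k^2$ nats, which is $\ell^2/(16\gamma)$ for the worst $k$.

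This is only a heuristic, since peaks may be flat, clustered, or of unequal heights. Our estimator does not treat them one by one. It recovers the whole edge with an error proportional to the distance from the extreme levels. Define
$$D_g(x)=\begin{cases}\max g-g(x),&T=\max,\\ \min\{\max g-g(x),\ g(x)-\min g\},&T=\operatorname{osc}.\end{cases}$$

**Proposition 1.** (a) *Let $w$ be positive, continuous and periodic, and let $d=2W+1$. There are distinct nodes $x_1,\dots,x_d$ such that*
$$\|v/w\|\le d\max_i|v(x_i)|/w(x_i),\qquad v\in\mathcal T_W.$$

(b) *Let $g,h$ be continuous and periodic, and let $|h-g|\le(s+D_g)/4$ for some $s>0$. Then $|\max h-\max g|\le s/4$, and if $T=\operatorname{osc}$ the same holds for the minima. Moreover,*
$$\tfrac12(s+D_g)\le s+D_h\le\tfrac32(s+D_g).$$

Part (a) is the classical property of weighted Fekete points. All propositions are proved in the Appendix.

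By (b), a rough estimate tells us where more accuracy is needed, and by (a) this accuracy can be obtained from $d$ cross-sections. We shall therefore refine the estimate in successive steps, as in [7], but with a weight that depends on the data. Bisection in each cross-section would be too expensive. Instead we weight each possible answer by the number of complete runs compatible with it, a device due to Fredman [4].

**One cross-section with noisy data.** We use the following form of the result of [1]; see also [7], Theorem 1.

**Theorem 1** (Burnashev and Zigangirov). *For any $0<r<C(p)$ there is $E>0$ such that, for all large $\nu$, one can estimate $\vartheta\in[0,1]$ from $\nu$ sequential observations $\mathbf 1\{y_i\le\vartheta\}\oplus\xi_i$ with*
$$\sup_\vartheta\mathbf P_\vartheta\{|\hat\vartheta-\vartheta|>e^{-r\nu}\}\le e^{-E\nu}.$$

For $p=1$, bisection does this without error. We need a weighted version.

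**Proposition 2.** *For any $0<r<C(p)$ there is $E>0$ such that the following holds for all large $\nu$. Let $[0,1]$ be cut into finitely many intervals (bins), closed on the left, with given nonnegative weights summing to 1. Suppose that $f(x)$ lies in an unknown bin of weight $\mu>0$. Then there is a search in the cross-section at $x$, made in blocks of $\nu$ observations, such that:*

- *until a block has failed, each block fails with conditional probability at most $e^{-E\nu}$;*
- *if no block fails, the bin is found after at most $r^{-1}\log(1/\mu)+2\nu$ observations.*

**The general case.** These tools reduce the problem to counting the edges that can be distinguished with relative accuracy. The count gives our first main result.

**Theorem 2.** *Let $T=\max$ or $T=\operatorname{osc}$, and let $R<R_T$. Then for some $c>0$ and all large $n$,*
$$P_n(T,e^{-R\sqrt n})\le\exp(-cn^{1/5}).$$
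*For $p=1$ the left-hand side is zero for all large $n$.*

**Note.** For $T=\operatorname{osc}$ the procedure estimates both $\max f$ and $\min f$ with this accuracy.

Section 3 shows that $R_T$ cannot be increased. Theorem 2 is proved in Section 4.

## 3. A Lower Bound

**Theorem 3.** *Let $T=\max$ or $T=\operatorname{osc}$, and let $R>R_T$. Then*
$$\liminf_{n\to\infty}P_n(T,e^{-R\sqrt n})\ge\frac1{20}\Big(1-\frac{R_T^2}{R^2}\Big).$$

An entropy bound for the parameter is of no use here, since $T(f)$ carries only about $\ell$ nats. We show instead that a reliable estimator must learn the positions of most peaks. The volume comparison used for this is in the spirit of Razborov's bound for set disjointness [11].

### 3.1. Edges with many equal extremes

Put $\lambda=1$ if $T=\max$ and $\lambda=3/4$ if $T=\operatorname{osc}$. In both cases $\lambda+2(1-\lambda)^2=\kappa/8$. Let $k=2\ell/(\kappa\gamma)+O(1)$ be a multiple of 4, and set
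$$A=\ell^{-1}e^{-2\gamma\lambda k},\qquad s=\sqrt{\varepsilon/A},\qquad\delta=\ell^3s.$$
Then $\log(1/\delta)=\ell/2-\gamma\lambda k+O(\log\ell)\asymp\ell$. Up to terms $O(\ell\log\ell)$,
$$k\log(1/\delta)-2\gamma(1-\lambda)^2k^2=H,\qquad k\log(1/\delta)\le\tfrac87H.\tag{2}$$

We use the edges $t+Au$ with $t=\min(1,L)/2$ and $u\in\mathcal T_k$. For large $n$ they belong to $\mathcal F$ whenever
$$\|u\|_\circ:=\max\{\|u\|,\ e^{-2\gamma\lambda k}[u]\}\lesssim1.$$

Define a polynomial of degree $\lambda k$ by
$$\psi(x)=\begin{cases}\cos2\pi kx,&T=\max,\\ (3\sin\varphi+\sin3\varphi)/\sqrt8,\quad\varphi=\pi(2kx+1)/4,&T=\operatorname{osc}.\end{cases}$$
The zeros of $D_\psi$ are exactly the $k$ points $x_j=j/k$. At these points $\sigma_j:=\psi(x_j)=\pm1$ and $|\psi''|\asymp k^2$.

**Lemma 1.** *There are a set $\Omega$ of vectors $\omega=(\omega_1,\dots,\omega_k)$ with $|\omega_j-x_j|\lesssim k^{-4}$, and polynomials $\psi_\omega\in\mathcal T_k$, such that:*

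(i) *$\|\psi_\omega-\psi\|\le2k^{-3}$, $\|\psi_\omega\|_\circ\lesssim1$, $\psi_\omega(\omega_j)=\sigma_j$ and $\psi_\omega'(\omega_j)=0$;*

(ii) *$\max_j|\omega_j-\omega_j'|\ge\delta$ for distinct $\omega,\omega'\in\Omega$;*

(iii) *$\log|\Omega|\ge H-O(\ell\log\ell)$.*

*Proof.* Consider all real polynomials $u$ with frequencies $k/2<|m|<k$ and coefficients
$$u_m\in k^4\delta(\mathbb Z+i\mathbb Z),\qquad|u_m|\le k^{-6}\min\{1,e^{-2\gamma(|m|-\lambda k)}\}.$$
They satisfy $\|u\|\le k^{-5}$. By (2), the logarithm of their number is at least
$$2\sum_{k/2<m<k}\big(\log(1/\delta)-2\gamma(m-\lambda k)_+\big)-O(\ell\log\ell)=H-O(\ell\log\ell).$$

The functions $e_j(x)=k^{-1}\sin\pi k(x-x_j)\cot\pi(x-x_j)$ belong to $\mathcal T_{k/2}$ and satisfy $\|e_j\|=1$ and $e_j(x_i)=\mathbf 1\{i=j\}$. For $b\in[-k^{-4},k^{-4}]^k$ put $z=u+\sum b_je_j$. Then
$$\|z\|\le2k^{-3},\qquad\|z'\|\lesssim k^{-2},\qquad\|z''\|\lesssim k^{-1}.$$
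Hence $\psi+z$ has a unique critical point $\omega_j=x_j+O(k^{-4})$ near $x_j$. Its critical value $h_j(b)$ is continuous in $b$ and equals $\sigma_j+b_j+O(k^{-5})$. The map $b\mapsto(b_j+\sigma_j-h_j(b))_j$ therefore sends the cube into itself and, by Brouwer's theorem, has a fixed point. Choosing one for each $u$ gives a polynomial $\psi_\omega=\psi+z$ satisfying (i).

Suppose that two choices $u,\tilde u$ lead to vectors at sup-distance less than $\delta$. The difference $v\in\mathcal T_{k-1}$ of the resulting polynomials satisfies $|v(\omega_j)|+|v'(\omega_j)|\lesssim k^2\delta$. Consequently,
$$|v(x_j)|+|v'(x_j)|\lesssim k^2\delta+k^{-2}\|v\|.$$
The discrete Fourier transform gives the same bound for $v_0$, for $v_m+v_{m-k}$ and for $mv_m+(m-k)v_{m-k}$, $0<m<k$. It therefore holds for every $v_m$. Summing over $m$ yields $\|v\|\lesssim k^3\delta$. Since $v_m=u_m-\tilde u_m$ for $k/2<|m|<k$, this forces $u=\tilde u$. This proves (ii) and (iii). □

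By (i) and Bernstein's inequality, $T(\psi_\omega)=T(\psi)$ and
$$D_\omega(x):=D_{\psi_\omega}(x)\asymp k^2q(x)^2,\qquad q(x)=\min_j|x-\omega_j|.\tag{3}$$
The matrix $(e_j(\omega_i))$ differs from the identity by $O(k^{-3})$ in each entry. Inverting it, we obtain $e_{\omega,j}\in\mathcal T_{k/2}$ with $e_{\omega,j}(\omega_i)=\sigma_j\mathbf 1\{i=j\}$ and $\|e_{\omega,j}\|_\circ\le2$. Define the convex bodies
$$B_\omega=\{v\in\mathcal T_k:\ \|v\|_\circ\le1,\ |v|\le s^2+D_\omega/4\},$$
$$K_\omega=\psi_\omega+B_\omega,\qquad K_{\omega,j}=\psi_\omega+10s^2e_{\omega,j}+(1+1/k)B_\omega.$$
Since $\dim\mathcal T_k=2k+1$, we have $\operatorname{vol}K_{\omega,j}\le8\operatorname{vol}K_\omega$.

On $K_\omega$, Proposition 1(b) gives $T(u)\le T(\psi)+2s^2$. On $K_{\omega,j}$ we have $\sigma_ju(\omega_j)\ge1+8s^2$ and $\sigma_iu(\omega_i)\ge1-2s^2$ for all $i$, so $T(u)\ge T(\psi)+6s^2$. Recall that $As^2=\varepsilon$. An estimator with accuracy $\varepsilon$ and maximal error probability $\alpha$ thus yields a test which accepts on every $K_\omega$ and rejects on every $K_{\omega,j}$, each with probability at least $1-\alpha$.

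### 3.2. Raising a single peak

**Proposition 3.** *Let $v\in\mathcal T_W$ and $v(\zeta)=0$, where $|\operatorname{Im}\zeta|\le\gamma/2\pi$. Then $\tilde v(x)=v(x)\cot\pi(x-\zeta)$ is a trigonometric polynomial of degree at most $W$, real if $\zeta$ is real, and $[\tilde v]\lesssim(2W+1)[v]$.*

Given design points and noise-free values of the image at these points, let the *cell* $\Pi$ be the set of all $u\in\mathcal T_k$ for which $t+Au$ produces these values. The design points are regarded as part of the description of $\Pi$. A cell is convex. Moreover, it contains every polynomial that lies between two of its members at all the abscissae $X_{i1}$.

Call the index $j$ *unchecked* for $(\Pi,\omega)$ if
$$\operatorname{vol}(\Pi\cap K_{\omega,j})\ge\tfrac12\operatorname{vol}(\Pi\cap K_\omega).$$

**Lemma 2.** *Let $\Pi$ meet both $K_\omega$ and $K_{\omega'}$, where $\omega\ne\omega'$, and let*
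$$\Delta=|\omega_j-\omega_j'|=\max_i|\omega_i-\omega_i'|.$$
*If all the abscissae $X_{i1}$ are at distance at least $\ell^3\Delta$ from $\omega_j$, then $j$ is unchecked for $(\Pi,\omega)$.*

*Proof.* Take $u_1\in\Pi\cap K_\omega$ and $u_2\in\Pi\cap K_{\omega'}$, and put $v=u_2-u_1$. Note that $\ell^3s\le\Delta\lesssim k^{-4}$. By (3),
$$-\sigma_jv(\omega_j)\ge\tfrac34D_{\omega'}(\omega_j)-2s^2\gtrsim k^2\Delta^2.$$
Symmetrically, $\sigma_jv(\omega_j')>0$. So $v$ has a zero $\zeta$ between $\omega_j$ and $\omega_j'$. Put
$$r=\ell^3\Delta/2,\qquad h(x)=\pm r\,v(x)\cot\pi(x-\zeta),\qquad u_3=\tfrac12(u_1+u_2)+h,$$
with the sign chosen so that $b:=\sigma_jh(\omega_j)>0$. Then $b\gtrsim k^2r\Delta$. Every $X_{i1}$ is at distance at least $r$ from $\zeta$, so $|h|\le|v|/2$ there. Hence $u_3\in\Pi$.

Write $u_3=\psi_\omega+be_{\omega,j}+z$. We estimate $z$. Taylor's formula at the nearest $\omega_i$, together with (3), gives
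$$|u_1-\psi_\omega|+|u_2-\psi_\omega|\lesssim k^2(\Delta^2+q^2).$$
Next, $b\le\|h\|\le r\|v'\|/\pi\lesssim kr$. The polynomial $h-be_{\omega,j}$ therefore has derivative $O(k^2r)$. It vanishes at $\omega_j$ and equals $h(\omega_i)=O(k^3\Delta^2)$ at the other $\omega_i$. Altogether,
$$|z|\lesssim k^3(\Delta^2+rq+q^2).$$
By Proposition 3, we also have $\|z\|_\circ\lesssim k$.

Let $\tau=10s^2/b$, so that $\tau\lesssim s^2/(k^2r\Delta)\lesssim\ell^{-11}$. Then
$$\tau|z|\lesssim ks^2\Big(\frac\Delta r+\frac q\Delta+\frac{q^2}{r\Delta}\Big)\lesssim\ell^{-2}(s^2+q^2).$$
Thus $\tau z\in k^{-1}B_\omega$. It follows that $u\mapsto(1-\tau)u+\tau u_3$ maps $\Pi\cap K_\omega$ into $\Pi\cap K_{\omega,j}$. This map multiplies volumes by $(1-\tau)^{2k+1}\ge\frac12$. □

*Proof of Theorem 3.* Take a procedure with maximal error probability $\alpha$. Draw $\omega$ uniformly from $\Omega$ and $u$ uniformly from $K_\omega$. Run the procedure on $t+Au$, and let $\Pi$ be the cell of $u$ for the resulting design.

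The data carry at most $nC(p)$ nats of information about $\omega$ ([3], Section 8.12; [7], proof of Lemma 2). Given the data, there are at most $(n+1)^{2k+1}$ possible cells, since this bounds the number of truth patterns of $n$ affine inequalities in dimension $2k+1$. Hence the conditional Shannon entropy satisfies
$$\operatorname{Ent}(\omega\mid\Pi)\ge H-nC(p)-O(\ell\log\ell).\tag{4}$$

For fixed noise and randomization, the cells obtained as $u$ varies form a finite partition of $\mathcal T_k$, and the test of Section 3.1 is constant on each cell. Fix $\omega$ and $j$. The accepting cells for which $j$ is unchecked occupy in $K_\omega$ at most twice the volume that they occupy in $K_{\omega,j}$. On average over the noise and randomization, this is at most
$$2\alpha\operatorname{vol}K_{\omega,j}\le16\alpha\operatorname{vol}K_\omega.$$
Rejection has probability at most $\alpha$. Thus the set $Q$ of unchecked indices satisfies $\mathbf E|Q|\le17\alpha k$.

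Given $\Pi$, partition the circle by repeated halving until each arc is either shorter than $\delta$, or no longer than $\ell^{-3}$ times its distance from $\{X_{i1}\}$. There are $O(\ell)$ generations, and $O(n\ell^3)$ arcs are halved in each. So there are $\ell^{O(1)}$ arcs. Now reveal:

- the arc containing each $\omega_j$;
- the set $Q$;
- the integers $\lfloor\omega_j/\delta\rfloor$, $j\in Q$.

These items and $\Pi$ determine $\omega$. Indeed, suppose that $\omega'\ne\omega$ is also compatible with them, and take $j,\Delta$ as in Lemma 2. Since $\Delta\ge\delta$, the common arc of $\omega_j$ and $\omega_j'$ is of the second kind. Lemma 2 then gives $j\in Q$, whence $\Delta<\delta$, a contradiction.

Consequently, by (2),
$$\operatorname{Ent}(\omega\mid\Pi)\le17\alpha k\log(1/\delta)+O(\ell\log\ell)\le20\alpha H+O(\ell\log\ell).$$
Comparison with (4) and (1) proves the theorem. □

## 4. Recovery with Relative Accuracy

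Put
$$W=\lceil\ell/\gamma\rceil,\qquad d=2W+1,\qquad\rho=e^{-\sqrt\ell}.$$
Let $\mathcal G\subset\mathcal T_W$ consist of the Fourier sums $g$ of degree $W$ of the functions $f\in\mathcal F$. Then $\|f-g\|\lesssim\varepsilon^2$. Give $\mathcal T_W$ the Euclidean norm $\|v\|_*^2=\sum|v_m|^2e^{4\gamma|m|}$ and the corresponding volume. On $\mathcal G$ we have $\|g\|_*\le L\sqrt d$.

The main step towards Theorem 2 is the following covering bound.

**Lemma 3.** *There is a set $\mathcal N\subset\mathcal T_W$ with $\log|\mathcal N|\le H+O(\ell^{3/2})$ such that every $g\in\mathcal G$ satisfies $|g-h|\le\rho^2(\varepsilon+D_g)$ for some $h\in\mathcal N$.*

Say that a pair $(h,w)$, with $h\in\mathcal T_W$ and $w$ positive and continuous, *describes* $g$ if
$$|g-h|\le w\le8(\varepsilon+D_g).$$
The unit ball of the norm $\|v/w\|$ on $\mathcal T_W$ can be covered by $(24\rho^{-2})^d=e^{O(\ell^{3/2})}$ balls of radius $\rho^2/8$. So it suffices to describe all of $\mathcal G$ by $\exp\{H+O(\ell^{3/2})\}$ pairs. This is done in Sections 4.2 and 4.3.

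### 4.1. The Green function

Green energy is a classical tool in entropy problems for analytic functions; see Widom [13]. For the periodic strip $|\operatorname{Im}z|\le\gamma/\pi$, the Green function with a pole at 0 is
$$G(z)=\gamma-\log|2\sin\pi z|-\operatorname{Re}\sum_{m\ge1}\frac{2\cos2\pi mz}{m(e^{4\gamma m}+1)}.\tag{5}$$
For real $x$ put $G_\rho(x)=G(x+i\rho)$.

**Proposition 4.** (a) *$G\ge0$ in the strip, and $G(z)=\log(1/|z|)+O(1)$ for $|z|\le\rho$. If $x$ is real and $|z-x|\le\rho^2$, then $G(z)\ge G_\rho(x)-O(\rho)$.*

(b) *For at most $d$ real points $a_j$ and weights $\theta_j\in[0,1]$,*
$$\sum_{i\ne j}\theta_i\theta_jG_\rho(a_i-a_j)\ge\gamma\Big(\sum_j\theta_j\Big)^2-O(\ell^{3/2}).$$

(c) *Let $z_j$ be some of the zeros of $v\in\mathcal T_W$, counted modulo 1 and with multiplicity, and let $|\operatorname{Im}z_j|\le\rho^2$. Then for real $x$,*
$$\log|v(x)|\le\log\|v\|_*-\sum_jG(x-z_j)+O(\log\ell).$$

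### 4.2. Proof of Lemma 3 for the maximum

Choose $t\in\varepsilon\mathbb Z$ with $\varepsilon\le t-\max g<2\varepsilon$. Then $\varepsilon\le t-g\le2(\varepsilon+D_g)$. By the Fejér–Riesz theorem,
$$t-g(x)=b\prod_{j=1}^W|e^{2\pi ix}-\zeta_j|^2,\qquad y_j:=1-|\zeta_j|>0,$$
where some $\zeta_j$ may be zero, and $\log b=\int_0^1\log(t-g)=O(\ell)$.

Suppose that exactly $k$ of the $y_j$, say the first $k$, are at most $\rho^3$. Each gives two zeros $x_j\pm i\eta_j$ of $t-g$, with $\eta_j\asymp y_j$. Proposition 4(a),(c) at the point $x_j$ yields
$$2\log\frac1{y_j}\le\ell-2\sum_{i\le k,\ i\ne j}G_\rho(x_j-x_i)+O(\log\ell).$$
In particular, $\log(1/y_j)=O(\ell)$ for all $j$. Sum over $j\le k$ and apply Proposition 4(b). Each of the other roots has $\log(1/y_j)\le3\sqrt\ell$, so
$$\sum_{j=1}^W\log\frac1{y_j}\le\frac{k\ell}2-\gamma k^2+O(\ell^{3/2})\le\frac{\ell^2}{16\gamma}+O(\ell^{3/2}).\tag{6}$$

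Specify $t$, the value of $\log b$ to within $1/10$, and the dyadic interval containing each $y_j$. There are $e^{O(\ell\log\ell)}$ possibilities. Then specify each $\zeta_j$ to within $y_j/(20W)$, for which $O(W^2/y_j)$ choices suffice. These data determine $t-g$ within a factor of 2, so they give a function $w$ with $t-g\le w\le4(t-g)$. The pair $(t,w)$ describes $g$, and (6) bounds the number of pairs as required. □

### 4.3. Proof of Lemma 3 for the oscillation

With two levels the roots are no longer independent parameters, and we compare volumes instead. The use of Bézout's theorem for this purpose follows the method of Vitushkin and Yomdin; see [14].

Choose $t_\pm\in\varepsilon\mathbb Z$ such that $t_+-\max g$ and $\min g-t_-$ lie in $[\varepsilon,2\varepsilon)$. There are $O(\varepsilon^{-2})$ possibilities, so we may fix $t_\pm$ and consider only the corresponding $g\in\mathcal G$. Put
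$$w_u=\min\{t_+-u,\ u-t_-\},\qquad U=\{u\in\mathcal T_W:\ \|u\|_*<L\sqrt d+2,\ \min w_u>\varepsilon/2\}.$$

Let $\phi_x\in\mathcal T_W$ represent evaluation at $x$, so that $v(x)=\langle v,\phi_x\rangle_*$. For a set $S$ of at most $d$ points, let $V(S)$ be the $|S|$-dimensional volume of the parallelepiped spanned by $\phi_x$, $x\in S$, with $V(\emptyset)=1$. Define
$$F_u(S)=\frac{V(S)}{\prod_{x\in S}w_u(x)},\qquad F_u^*=\max_SF_u(S)\ge1.$$
For $x\notin S$ and $|S|<d$,
$$V(S\cup\{x\})/V(S)=\max\{|v(x)|:\ \|v\|_*\le1,\ v=0\text{ on }S\}.\tag{7}$$
Apply (7) and Proposition 4(c) to one point at a time. For $u\in U$ and $S^-\subset S$ this gives
$$\log\frac{F_u(S)}{F_u(S\setminus S^-)}\le|S^-|\,\ell-\sum_{\substack{\{x,z\}\subset S\\ \{x,z\}\cap S^-\ne\emptyset}}G(x-z)+O(\ell\log\ell).\tag{8}$$

**Lemma 4.** *If one point of $S$ is moved by at most $\rho^3$ and the points remain distinct, then*
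$$V(S)\Big/\prod_{\{x,z\}\subset S}|\sin\pi(x-z)|$$
*decreases by a factor of at most 2.*

*Proof.* Let $x$ be the point to be moved, and let $v$ be extremal in (7) for $x$ and $S\setminus\{x\}$. On the real line,
$$|v(y)|=\text{const}\cdot\prod_{z\in S\setminus\{x\}}|\sin\pi(y-z)|\cdot\prod_\zeta|e^{2\pi iy}-e^{2\pi i\zeta}|,$$
where $\zeta$ runs over the remaining complex zeros.

Suppose that $|\zeta-x|\le\rho$ for one of them. The polynomial $\tilde v$ of Proposition 3 vanishes on $S\setminus\{x\}$ and satisfies $\|\tilde v\|_*\lesssim d^{3/2}$ and $|\tilde v(x)|\gtrsim|v(x)|/\rho$. Its real or imaginary part then contradicts the extremality of $v$.

Hence, when $x$ is moved, the last product is multiplied by at least $(1-O(\rho^2))^{2W}\ge\frac12$. It remains to use the same $v$ in (7) at the new point. □

For nonconstant $u\in U$ put
$$\Psi(u)=\sum_{q=0}^d\int_{[0,1]^q}\sum_ZF_u(Z\cup\{x_1,\dots,x_q\})\,dx_1\cdots dx_q,$$
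where $Z$ runs over the sets of at most $d-q$ critical points of $u$.

**Lemma 5.** $\int_U\Psi(u)\,du\le e^{O(\ell\log\ell)}$.

*Proof.* Fix distinct $x_1,\dots,x_q$ and the size $k$ of $Z$. For almost every $u$, the critical points are nondegenerate and differ from the $x_i$. Consider the manifold of tuples $(u,z_1,\dots,z_k)$ with $u\in U$, $u'(z_j)=0$ and $u''(z_j)\ne0$. It is locally parametrized by $u$, and the gradient of the critical value $u(z_j)$ is $\phi_{z_j}$.

For a set $I$ of $d-k-q$ orthonormal coordinates, map this manifold into $\mathbb R^d$ by
$$\Phi_I=\big(u(z_1),\dots,u(z_k),\ u(x_1),\dots,u(x_q),\ u_I\big).$$
By the Cauchy–Binet formula, $V(Z\cup\{x_1,\dots,x_q\})$ is at most the sum over $I$ of the absolute Jacobians of $\Phi_I$. There are at most $2^d$ sets $I$.

The regular preimages of a point under $\Phi_I$ are nondegenerate solutions of a polynomial system in $u$ and $(\cos2\pi z_j,\sin2\pi z_j)$. The system has $k$ quadratic equations, $2k$ equations of degree at most $W+1$, and $d-k$ linear equations. By Bézout's theorem there are at most $2^k(W+1)^{2k}$ such preimages.

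Now change variables by $\Phi_I$, using this bound on the multiplicity. Each of the first $k+q$ coordinates contributes at most
$$\int_{t_-+\varepsilon/2}^{t_+-\varepsilon/2}\frac{dy}{\min\{t_+-y,\ y-t_-\}}=O(\ell),$$
and each remaining coordinate contributes $O(\sqrt d)$. Integrating over the $x_i$ and summing over $I,k,q$ proves the lemma. □

The constant 7 arises in the next lemma.

**Lemma 6.** *For nonconstant $u\in U$,*
$$F_u^*\le\exp\Big\{\frac{\ell^2}{14\gamma}+O(\ell^{3/2})\Big\}\Psi(u).$$

*Proof.* Let $S$ attain $F_u^*$. We delete some points of $S$ and move the others, so as to obtain configurations that occur in $\Psi(u)$.

*Step 1: grouping.* From each $x\in S$, move in a direction in which $w_u$ decreases until a local minimum is reached or the distance $\rho^3$ is covered. Denote the path by $I_x$, its length by $y_x$ and its endpoint by $\bar x$. If $x$ is already a local minimum, then $y_x=0$.

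Call $x$ *free* if $y_x=\rho^3$. For every other $x$, the endpoint $\bar x$ is a local minimum of $w_u$, and hence a critical point of $u$. Go through these other points in increasing order of $y_x$. If an earlier *leader* lies within $4y_x$ of $x$, make $x$ a *follower* of one such leader. Otherwise make $x$ a leader. Followers have $y_x>0$; put $\tau_x=\log(1/y_x)$.

A leader $a$ and its followers form a group, of size $N_a$. Let $\Sigma_a$ be the sum of $\tau_x$ over its followers. If $N_a\ge2$, let $a^*$ be a follower with the largest $\tau_x$.

*Step 2: deletion.* Independently for each group, delete $a^*$ with probability $\theta_a=1-1/N_a$. Let $S^-$ be the deleted set, and put
$$\Lambda=\log\frac{F_u(S)}{F_u(S\setminus S^-)}+\sum_{\text{followers }x\notin S^-}\tau_x.$$
We bound $\mathbf E\Lambda$ by means of (8). Pairs containing a free point may be omitted there, since $G\ge0$.

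Within a group with $N_a\ge2$, we have $|a^*-a|\le4y_{a^*}$, and $|a^*-x|\le8y_x$ for the other followers $x$. So the sum of $G(a^*-x)$ over the rest of the group is at least $\Sigma_a-O(N_a)$. These pairs and the surviving followers contribute on average at most
$$\Sigma_a-\theta_a\tau_{a^*}-\theta_a\Sigma_a+O(N_a)=\frac{\Sigma_a-(N_a-1)\tau_{a^*}}{N_a}+O(N_a)\le O(N_a).$$

For a pair with one point in each of two groups $a\ne b$, Proposition 4(a) gives $G\ge G_\rho(a-b)-O(\rho)$. Since $N\ge4(1-1/N)$ for every $N\ge1$, the expected number of such pairs meeting $S^-$ is
$$\theta_aN_b+\theta_bN_a-\theta_a\theta_b\ge7\theta_a\theta_b.$$
With $\Theta=\sum_a\theta_a=\mathbf E|S^-|$, Proposition 4(b) now gives
$$\mathbf E\Lambda\le\ell\Theta-\tfrac72\gamma\Theta^2+O(\ell^{3/2})\le\frac{\ell^2}{14\gamma}+O(\ell^{3/2}).\tag{9}$$
Fix a set $S^-$ for which $\Lambda$ obeys this bound.

*Step 3: moving.* Replace each non-leader $x\in S\setminus S^-$ by an independent uniform point $x'\in I_x$. Then replace each leader $a$ by $a'=\bar a$. Call the result $S'$. Distinct leaders satisfy $|a-b|>4\max(y_a,y_b)$, so the points remain distinct almost surely. We claim that
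$$\mathbf E\log F_u(S')\ge\log F_u(S\setminus S^-)-O(\ell^{3/2}).\tag{10}$$

The moves do not increase $w_u$. By Lemma 4, we therefore need only control the factors $|\sin\pi(x-z)|$. Those with $|x-z|\ge\rho$ are multiplied by $1+O(\rho^2)$. Call the other pairs *close*. Taking $S^-=S$ in (8) and using $F_u(S)\ge1$, we find that the sum of $G$ over all pairs is $O(\ell^2)$. Each close pair contributes at least $\sqrt\ell-O(1)$, so there are $O(\ell^{3/2})$ of them. It thus suffices to show, for each close pair, that
$$\mathbf E\log|x'-z'|\ge\log|x-z|-O(1).\tag{11}$$

If $\xi$ is uniform on an interval $I$, then for every point $z$ direct integration gives
$$\mathbf E\log|\xi-z|\ge\log\max_{y\in I}|y-z|-2.\tag{12}$$
For two non-leaders, (11) follows by using (12) twice. For two leaders, $|\bar a-\bar b|\ge|a-b|/2$.

For a leader $a$ and a non-leader $z$, put $\mu=\max_{y\in I_z}|\bar a-y|$. Then $|\bar a-z|\le\mu$ and $y_z\le2\mu$. We show that $y_a\le3\mu$. This is clear if $y_a\le y_z$. Otherwise $z$ follows a leader $b$ which precedes $a$, and
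$$4y_a<|a-b|\le y_a+|\bar a-z|+4y_z\le y_a+9\mu.$$
In both cases $|a-z|\le4\mu$, and (12) gives (11). This proves (10).

The leaders have now become critical points. Restrict the integral in $\Psi(u)$ to the product of the intervals $I_x$ over the surviving non-leaders. By Jensen's inequality,
$$\log\Psi(u)\ge\sum\log y_x+\mathbf E\log F_u(S')\ge\log F_u^*-\Lambda-O(\ell^{3/2}),$$
where we used that each free point has $\log y_x=-3\sqrt\ell$. The lemma follows from (9). □

We can now finish the count. Let
$$B(g)=\{v\in\mathcal T_W:\ \|v\|_*\le1,\ |v|\le w_g/3\}.$$
Among the vectors $\phi_x/w_g(x)$ and all unit vectors, choose $a_1,\dots,a_d$ with the largest absolute determinant. This determinant is at most $F_g^*$. By Cramer's rule, every vector of the family is a combination of the $a_i$ with coefficients in $[-1,1]$. So $B(g)$ contains the set $\{v:\max_i|\langle v,a_i\rangle_*|\le1/(3d)\}$, and
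$$\operatorname{vol}B(g)\ge\Big(\frac2{3d}\Big)^d\frac1{F_g^*}.$$
For $u\in g+B(g)$ we have $\frac23w_g\le w_u\le\frac43w_g$. Hence $u\in U$ and $F_u^*\ge(3/4)^dF_g^*$, so that
$$\int_{g+B(g)}F_u^*\,du\ge(2d)^{-d}.$$

By Lemmas 5 and 6, any disjoint family of sets $g_i+B(g_i)$ has at most $\exp\{H+O(\ell^{3/2})\}$ members. Take a maximal one. Each $g+B(g)$ meets some $g_i+B(g_i)$. Then $w_g$ and $w_{g_i}$ agree within a factor of 2, and
$$|g-g_i|\le(w_g+w_{g_i})/3\le w_{g_i}\le2w_g\le4(\varepsilon+D_g).$$
So the pair $(g_i,w_{g_i})$ describes $g$. This completes the proof of Lemma 3. □

### 4.4. Proof of Theorem 2

We first describe the procedure assuming that the bin containing $f(x)$ can be read off without error. Let $g\in\mathcal G$ be the Fourier sum of $f$. Put $J=\lceil\sqrt\ell\rceil+1$ and $s_j=\varepsilon\rho^{\,j-J}$. We construct $g_0,\dots,g_J\in\mathcal T_W$ such that
$$|g_j-g|\le(s_j+D_g)/4.\tag{13}$$
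Since $s_0\ge1/\rho$, we may take $g_0=0$. The step from $j$ to $j+1$ has three parts.

- Choose nodes $x_1,\dots,x_d$ by Proposition 1(a) for the weight $w_j=s_j+D_{g_j}$, according to a fixed rule.
- Cut the cross-section at $x_i$ into bins of length $\rho w_j(x_i)/(10d)$, the last one possibly shorter, and find the bin containing $f(x_i)$.
- Let $g_{j+1}$ interpolate the left endpoints of these bins.

Since $\|f-g\|\lesssim\varepsilon^2$, we have $|g_{j+1}-g|\le\rho w_j/(6d)$ at the nodes. By Proposition 1,
$$|g_{j+1}-g|\le\rho w_j/6\le\rho(s_j+D_g)/4\le(s_{j+1}+D_g)/4.$$
This proves (13). As $s_J=\varepsilon$, the estimator $\hat T=T(g_J)$ has error at most $\varepsilon/2+O(\varepsilon^2)\le\varepsilon$.

Call the sequence of the $Jd$ bins found the *record* of $f$, and let $N$ be the number of records of functions in $\mathcal F$. Take $h\in\mathcal N$ as in Lemma 3. At each node,
$$|f(x_i)-h(x_i)|\le2\rho^2w_j(x_i)+O(\varepsilon^2),$$
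which is less than the bin length. The node and its bins are determined by the earlier entries of the record. Given these entries and $h$, at most three values of the next entry are possible. Therefore
$$\log N\le\log|\mathcal N|+Jd\log3\le H+O(\ell^{3/2}).$$

Now carry out each search by Proposition 2, with
$$\nu=\lceil n^{1/5}\rceil,\qquad C(p)R^2/R_T^2<r<C(p).$$
Among the records that agree with the entries found so far, take the proportion that continue with a given bin as the weight of that bin. Along the true record, the product of the weights is $1/N$. If no block fails, the true record is thus obtained after at most
$$r^{-1}\log N+2\nu Jd\le H/r+O(n^{19/20})\le n$$
observations, where the last inequality follows from (1). If the budget is exhausted or an inconsistency occurs, we stop with an arbitrary estimate. The probability that some block fails is at most $ne^{-E\nu}$, and it is zero for $p=1$. □

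**Remark 1.** With $D_g$ replaced by 0, the same procedure recovers the whole edge to within $\varepsilon$. Rounding the Fourier coefficients to within $\varepsilon/d$ describes $\mathcal G$ by $\exp\{\ell^2/(2\gamma)+O(\ell\log\ell)\}$ pairs $(h,\varepsilon)$. So the error probability tends to zero for $R<\sqrt{2\gamma C(p)}$. Lemmas 1 and 2 of [7] exclude larger $R$. This is the value $\kappa=1$ used in the Introduction.

**Remark 2.** Finding a point $\hat x$ with $f(\hat x)\ge\max f-\varepsilon$ also has $\kappa=8$. Indeed, by Proposition 1(b), a maximizer of $g_J$ comes within $2\varepsilon$ of $\max f$. Conversely, by Theorem 1, the value $f(\hat x)$ can be estimated with $O(\ell)$ further observations, so Theorem 3 applies.

Likewise, the distance $\|f-f^0\|$ from a known template with $[f^0]<L$ and $0<f^0<1$ has $\kappa=7$. For the upper bound, estimate both extremes of $f-f^0$. For the lower bound, replace $t$ by $f^0$ in Section 3.

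**Remark 3.** Theorem 3 implies that the minimax mean absolute error for $T$ is at least $\exp\{-(R_T+o(1))\sqrt n\}$. For $p=1$, Theorem 2 shows that this is exact. For $p<1$ its error probability is too large to give a matching bound in the mean, and the exponent of that risk is not determined here. The procedure enumerates all records, and no claim is made about its computational cost.

## 5. Appendix

### 5.1. Proof of Proposition 1

(a) Fix a basis $b_1,\dots,b_d$ of $\mathcal T_W$ and choose nodes maximizing $|\det(b_j(x_i)/w(x_i))|$. By Cramer's rule, the Lagrange polynomials satisfy $|l_i(x)|\le w(x)/w(x_i)$. Now write $v=\sum v(x_i)l_i$.

(b) Since $D_g\le\max g-g$, we have $h\le\max g+s/4$. At a maximizer of $g$ we have $D_g=0$, so $h\ge\max g-s/4$ there. For $T=\operatorname{osc}$ the minima are treated in the same way. Hence
$$|D_h-D_g|\le s/4+|h-g|\le(s+D_g)/2.\qquad\square$$

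### 5.2. Proof of Proposition 2

Number the bins of positive weight from left to right, and let $\mu_j$ be their weights. As in the code of Gilbert and Moore [6], put $\vartheta_j=\mu_1+\dots+\mu_{j-1}+\mu_j/2$. Let $\vartheta$ be the value belonging to the true bin.

The inequality $y\le\vartheta$ holds exactly when $f(x)$ is at least the left endpoint of the first bin with $\vartheta_j\ge y$. It can therefore be tested by one observation of the image. If there is no such bin, the inequality is false, and we observe at $(x,0)$ and invert the result.

Apply Theorem 1 repeatedly, with a rate $r'\in(r,C(p))$, rescaling it each time to the current interval for $\vartheta$. A successful block multiplies the length of this interval by at most $2e^{-r'\nu}\le e^{-r\nu}$. Stop when the interval contains at most one $\vartheta_j$. If no block fails, this happens at the latest when its length is at most $\mu/2$, that is, after at most $\lceil\log(2/\mu)/(r\nu)\rceil$ blocks. □

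### 5.3. Proof of Proposition 3

Multiplication by $\cot\pi(x-\zeta)$ replaces the factor $e^{2\pi ix}-e^{2\pi i\zeta}$ of $v$ by $i(e^{2\pi ix}+e^{2\pi i\zeta})$, so it does not increase the degree. On the lines $|\operatorname{Im}z|=\gamma/\pi$, the cotangent is bounded and $|v|\le(2W+1)[v]$. Shifting the integral for $\tilde v_m$ to the appropriate line gives $|\tilde v_m|\lesssim(2W+1)[v]e^{-2\gamma|m|}$. □

### 5.4. Proof of Proposition 4

The series in (5) is analytic for $|\operatorname{Im}z|<2\gamma/\pi$. Expanding the logarithm, we find for $0<y\le\gamma/\pi$ that
$$G(x\pm iy)=\gamma-\pi y+\sum_{m\ge1}\frac{\sinh2m(\gamma-\pi y)}{m\cosh2\gamma m}\cos2\pi mx.\tag{14}$$

(a) By (14), $G$ vanishes on the boundary of the strip, so it is nonnegative inside by the minimum principle. Its behaviour at 0 is clear from (5). Since $|\sin\pi(x+i\rho)|^2=\sin^2\pi x+\sinh^2\pi\rho$, the condition $|z-x|\le\rho^2$ implies
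$$|\sin\pi z|\le(1+O(\rho))\,|\sin\pi(x+i\rho)|.$$
The series in (5) changes by $O(\rho)$ between $z$ and $x+i\rho$.

(b) By (14), $G_\rho$ has nonnegative Fourier coefficients and mean $\gamma-\pi\rho$. So the double sum including the diagonal is at least $(\gamma-\pi\rho)(\sum\theta_j)^2$. The diagonal contributes at most $d\,G_\rho(0)=O(\ell^{3/2})$.

(c) The function $\log|v(z)|+\sum_jG(z-z_j)$ is periodic and subharmonic in the strip. On the boundary, $|v|\le\sqrt d\,\|v\|_*$ and $G(z-z_j)=O(\rho^2)$. The maximum principle completes the proof. □
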